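\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{innerrestated}{Theorem}
\newenvironment{restated}[1]
{\renewcommand\theinnerrestated{#1}\innerrestated}{\endinnerrestated}
\newcommand{\SPoA}{{\sf SPoA}_K}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}

\title{Unconditional Bounds on the Strong Price of Anarchy of Anonymous and Local Cost-Sharing in Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In peer-to-peer sharing, users form coalitions of at most $K$ members, and a cost-sharing mechanism divides the cost of each coalition. The strong price of anarchy (SPoA) is the worst ratio between the cost of a stable coalition structure and the optimal cost. Chau, Elbassioni and Zhou proved that, if P$\ne$NP, the SPoA is $\Omega(\log K)$ for every mechanism whose stable structures can be found in polynomial time. We replace the computational hypotheses by anonymity or locality, and obtain tight unconditional bounds. For deterministic budget balanced mechanisms, monotone costs and arbitrarily many users, we prove the following. (1) The best SPoA of an anonymous mechanism is exactly the harmonic number $\cH_K$, even if the mechanism sees the whole instance. (2) The best SPoA of a local mechanism, which sees only the names and costs inside a coalition, is $\ln K-2\ln\ln K\pm O(1)$. It is attained by a rule that charges users according to the order of their names. This upper bound covers every stable structure, but does not assert that one exists. (3) The best SPoA of a local mechanism without cyclic preferences is exactly $\cH_K$.
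\end{abstract}

\section{Introduction}

Households that pool their batteries, or commuters who share a ride, usually choose their own partners. A platform can influence these choices through the rule by which each group divides its bill. This paper determines how close to the social optimum such a rule can bring the users.

\subsection{Cost-Sharing in Decentralized Coalition Formation}

We work in the model of Chau and Elbassioni \cite{CE}. Any set of at most $K$ users may form a coalition, and a partition is stable if no such set can lower the payments of all its members. They showed that splitting costs equally has a strong price of anarchy (SPoA) of exactly $\cH_K=1+\frac12+\dots+\frac1K$.

Chau, Elbassioni and Zhou \cite{CEZ} examined whether other mechanisms can do much better. By a reduction from set cover, they proved a lower bound of $\Omega(\log K)$ for mechanisms whose stable structures can be computed in polynomial time, provided that P$\ne$NP. This does not identify an optimal mechanism. It also leaves open the possibility that a fair or decentralized rule has constant SPoA, with stable structures that are merely hard to compute.

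\subsection{Anonymity and Locality}

The equal-split, proportional-split, egalitarian and Nash bargaining mechanisms of \cite{CE,CEZ} have two properties in common. They are {\em anonymous}: renaming the users does not affect what they pay. They are also {\em local}: a coalition needs no information about outsiders to divide its cost. We show that either property alone forces an SPoA of at least $(1-o(1))\ln K$, whatever the available computing power. Without both properties, an SPoA of $1$ is possible.

\medskip\noindent{\bf Contributions:} For deterministic budget balanced mechanisms and monotone costs, we prove three results (see Table~\ref{tab}).
\begin{enumerate}
\item Every anonymous mechanism has SPoA at least $\cH_K$. Hence equal split is exactly optimal among anonymous mechanisms, for every $K$.

\item We express the best SPoA of a local mechanism as the value of a finite min-max problem, and show that this value is $\ln K-2\ln\ln K\pm O(1)$. Thus the names of the users can be used to improve on $\cH_K$ by an unbounded amount. The lower bound holds for all local mechanisms. We do not claim that the mechanism giving the upper bound has a stable structure in every instance.

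\item Every local mechanism without cyclic preferences has SPoA at least $\cH_K$. This is the condition assumed for the decentralized algorithm of \cite{CEZ}, and equal split is exactly optimal under it too.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline\hline
Class of mechanisms & Best SPoA & Reference\\
\hline
Polynomial-time & $\Omega(\log K)$, if P$\ne$NP & \cite{CEZ}\\
Polynomial-time & $\ge\ln K-O(\ln\ln K)$, if P$\ne$NP & \cite{CEZ} with \cite{Tre}\\
\hline
Anonymous & $\cH_K$ & Theorem~\ref{thm:anon}\\
Local (stable structures need not exist) & $\ln K-2\ln\ln K\pm O(1)$ & Theorems~\ref{thm:local} and \ref{thm:rho}\\
Local, no cyclic preferences & $\cH_K$ & Theorem~\ref{thm:acyc}\\
\hline\hline
\end{tabular}
\caption{Bounds for deterministic budget balanced mechanisms with monotone costs.}
\label{tab}
\end{table}

\section{Related Work}

\subsection{Coalition Formation and Set Cover}

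The closest works are \cite{CE,CEZ}. The tight example for equal split in \cite{CE} has two crossing families of unit-cost coalitions, one stable and one optimal. All our lower bounds build on this arrangement. The new difficulty is that the instance must defeat an arbitrary mechanism, which may tell the two families apart or treat their members unequally.

Finding a social optimum is a weighted set cover problem with sets of size at most $K$. The greedy algorithm approximates it within $\cH_K$ \cite{Chv}. Gupta, Lee and Li \cite{GLL} improved this to $\cH_K-\Omega((\log K)^2/K)$ for fixed $K$. Trevisan \cite{Tre} showed that, for some constant $c$, the ratio $\ln K-c\ln\ln K$ is NP-hard to achieve. The reduction in \cite{CEZ} carries this bound over to polynomial-time mechanisms. Our proofs use no hardness results.

\subsection{Protocol Design and Local Computation}

Chen, Roughgarden and Valiant \cite{CRV} studied how to optimize the quality of equilibria over a whole class of cost-sharing protocols, including protocols that order the players. Klimm and Schmand \cite{KS} treated costs that depend on the set of users. Christodoulou and Sgouritsa \cite{CS} used Ramsey theory to prove lower bounds for universal protocols. These works concern unilateral deviations. In our model, a deviation needs the consent of every member of the new coalition.

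We borrow two ideas from distributed computing. Symmetric instances as an obstacle to anonymous rules go back to Angluin \cite{Ang}. The use of Ramsey's theorem to make a local rule depend only on the order of names follows Naor and Stockmeyer \cite{NS}. Order invariance alone does not suffice here, since arbitrarily small differences in payments can decide stability. We handle this by applying Ramsey's theorem a second time, to the dual solution of a linear program.

\section{Model and Notations}

\subsection{Coalition Formation Model}

Fix $K\ge2$ and write $[m]=\{1,\dots,m\}$. An {\em instance} consists of a finite set $\cN$ of participants, named by distinct positive integers, and a cost function $C$. A {\em coalition} is a nonempty set $G\subseteq\cN$ with $|G|\le K$, and it has a cost $C(G)>0$. Costs are {\em monotone}: $C(S)\le C(G)$ whenever $S\subseteq G$. We write $C_i=C(\{i\})$.

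A {\em coalition structure} $\cP$ is a partition of $\cN$ into coalitions. Its cost is $C(\cP)=\sum_{G\in\cP}C(G)$, and $\cP^\ast$ denotes a structure of minimum cost.

\subsection{Cost-Sharing Mechanisms}

A {\em mechanism} specifies, for every instance, a real payment $p_i(G)$ for each coalition $G$ and each $i\in G$. Throughout, mechanisms are deterministic and {\em budget balanced}, that is, $\sum_{i\in G}p_i(G)=C(G)$. Payments may be negative, and need not be continuous or computable. We consider three properties.
\begin{enumerate}
\item {\bf Anonymity:} If a bijection $\sigma$ between two instances preserves costs, then $\sigma(i)$ pays in $\sigma(G)$ what $i$ pays in $G$. Payments may depend on the entire instance.

\item {\bf Locality:} The payments in $G$ depend only on the set $G$ and on the costs of its subsets. They may depend on the names of the members.

\item {\bf No cyclic preferences} \cite{CEZ}{\bf:} No instance has coalitions $G_1,\dots,G_t,G_{t+1}=G_1$ and participants $i_s\in G_s\cap G_{s+1}$ with $p_{i_s}(G_{s+1})<p_{i_s}(G_s)$ for all $s\in[t]$.
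\end{enumerate}
Equal split, given by $p_i(G)=C(G)/|G|$, has all three.

\subsection{Strong Price of Anarchy}

A coalition $S$ {\em blocks} $\cP$ if each member of $S$ pays strictly less in $S$ than in $\cP$. A structure that no coalition blocks is {\em stable}. As in \cite{CE,CEZ}, the cost-based SPoA of a mechanism $p$ is
\[
\SPoA(p)=\sup\frac{C(\hat\cP)}{C(\cP^\ast)},
\]
where the supremum is over all instances and all their stable structures $\hat\cP$. An instance with no stable structure does not contribute. Each of our lower bounds exhibits a stable structure, so none needs an existence assumption.

\subsection{Rank-Based Mechanisms}

A {\em share table} $w=(w_1,\dots,w_K)$ consists of a nonnegative vector $w_k=(w_{k,1},\dots,w_{k,k})$ with sum $1$ for each $k\in[K]$. In the corresponding {\em rank-based mechanism}, the member of $G$ with the $r$-th smallest name pays $w_{|G|,r}\,C(G)$. This mechanism is local.

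A sequence $x\in\mathbb R_{\ge0}^K$ {\em exceeds} a vector $q\in\mathbb R^k$ if there are positions $t_1<\dots<t_k$ with $x_{t_r}>q_r$ for all $r\in[k]$. Call $x$ {\em $w$-safe} if it exceeds none of $w_1,\dots,w_K$. Define
\begin{equation}\label{eq:rho}
V(w)=\max\Big\{\sum_{t=1}^Kx_t: x\text{ is $w$-safe}\Big\},
\qquad \rho_K=\min_w V(w).
\end{equation}
The $w$-safe sequences form a closed subset of $[0,1]^K$, so the maximum exists. If each entry of $w$ changes by at most $\delta$, replacing each $x_t$ by $\max\{x_t-\delta,0\}$ preserves safety. Hence $V$ is continuous, and the minimum exists as well.

\section{Outline of Results}

This section states the results, whose proofs are in the Appendix. We start from two known bounds.

\begin{proposition}[\cite{CE}]\label{prop:eq}
Equal split has $\SPoA=\cH_K$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 3]{CEZ}}]\label{prop:cez}
Assume P$\ne$NP. A mechanism for which a stable structure can be computed in polynomial time has $\SPoA=\Omega(\log K)$.
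\end{proposition}

Any lower bound must restrict the mechanism, because of the following simple observation.

\begin{proposition}\label{prop:one}
Some mechanism, which uses negative payments, has in every instance exactly one stable structure, and this structure is a social optimum.
\end{proposition}

Our first theorem shows that anonymity is a sufficient restriction, and gives the exact bound.

\begin{theorem}\label{thm:anon}
Every anonymous mechanism has $\SPoA\ge\cH_K$. Equal split attains this bound.
\end{theorem}

The proof constructs an instance with so much symmetry that every useful coalition must split its cost equally, and which still has an expensive stable structure.

\medskip
We next allow the mechanism to use names, and require locality instead. Such a mechanism may inspect the standalone costs and the costs of all sub-coalitions. In the worst case this information is of no help.

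\begin{theorem}\label{thm:local}
Every local mechanism has $\SPoA\ge\rho_K$. Some rank-based mechanism attains this bound.
\end{theorem}

\begin{theorem}\label{thm:rho}
For every $K\ge2$,
\[
\ln K-2\ln\ln K-3\ \le\ \rho_K\ \le\ \ln K-2\ln\ln K+21.
\]
\end{theorem}

Hence $\cH_K-\rho_K$ tends to infinity. However, a local mechanism can improve on $\cH_K$ only by allowing cyclic preferences.

\begin{theorem}\label{thm:acyc}
Every local mechanism without cyclic preferences has $\SPoA\ge\cH_K$. Equal split attains this bound.
\end{theorem}

\noindent{\bf Remarks:} Our hypotheses are not formally weaker than those of Proposition~\ref{prop:cez}, which also covers polynomial-time mechanisms that are neither anonymous nor local. For that class the bound $\cH_K$ is false, since the proof of Proposition~\ref{prop:one} can implement the output of the algorithm of \cite{GLL}.

In our lower-bound instances, every standalone cost is $1$ and every coalition $G$ costs $1$ or $|G|$, as in \cite{CE}. In particular, $C(G)\le\sum_{i\in G}C_i$. These instances are not subadditive in general, and they may have very many participants.

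\section{A Rank-Based Cost-Sharing Mechanism}\label{sec:mech}

We now describe the share table {\sc Rank-Split}, which gives the upper bound in Theorem~\ref{thm:rho}.

Under equal split, the members of a unit-cost coalition can pay $1,\frac12,\frac13,\dots$ elsewhere without any subset of them wishing to leave. An unequal split would attract some subset, but a table has only one vector for each size. We make room for more vectors by reserving a few large sizes. At a reserved size, the table holds a short vector padded with zeros. Anyone who currently pays a positive amount is willing to take a padded position.

Let $\ell=\lfloor(\ln K)/32\rfloor$. If $\ell<3$, use equal split. Otherwise, let $J=\lfloor e^{5\ell}\rfloor$, so that $J^6\le K$, and build the table in three stages.
\begin{enumerate}
\item {\bf Template Stage:} A {\em template} is a vector of length at most $J$ of the form
\[
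\Big(\underbrace{\beta,\dots,\beta}_{a},\ \frac{un_1}{\ell^2},\dots,\frac{un_s}{\ell^2},\ \underbrace{\beta,\dots,\beta}_{a'}\Big),
\qquad \beta=\frac{1-u/\ell}{a+a'}.
\]
Here $u\in[\ell]$, the numbers $n_1,\dots,n_s$ are positive integers with sum $\ell$, and $a,a'\ge0$ are integers with $a+a'\ge1$. The entries of a template sum to $1$.

\item {\bf Padding Stage:} A template of length $j$ has $j+1$ {\em gaps}, counting its two ends. Give each pair of a template and one of its gaps a distinct even size $k\in(J,J^4]$. Let $w_k$ be the template with $k-j$ zeros inserted in that gap.

\item {\bf Completion Stage:} For every other size $k$, let $w_k=(1/k,\dots,1/k)$.
\end{enumerate}
There are at most $\ell2^{\ell-1}J^2$ templates, and hence at most $\ell2^\ell J^3\le J^4/4$ pairs. So there are enough even sizes for the padding stage.

\section{Conclusion}

For deterministic budget balanced mechanisms and monotone costs, anonymity and locality each force logarithmic inefficiency, with no complexity assumption. Equal split is exactly optimal among anonymous mechanisms, and among local mechanisms without cyclic preferences. Among all local mechanisms, it is $2\ln\ln K\pm O(1)$ above the optimum.

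Two questions remain. For local mechanisms that always have a stable structure, we place the best SPoA between $\rho_K$ and $\cH_K$, which determines its leading term but not its second term. We also do not know the best SPoA when costs are required to be subadditive.

\appendix
\section*{Appendix}
\section{Proofs of Theoretical Results}

\subsection{Preliminaries}

\begin{lemma}[\cite{Ram}]\label{lem:ramsey}
Color the subsets of size at most $d$ of a set $X$ with $c$ colors. Call $Y\subseteq X$ homogeneous if the color of each such subset of $Y$ depends only on its size. If $X$ is infinite, it has an infinite homogeneous subset. If $X$ is finite and large enough in terms of $c$, $d$ and $n$, it has a homogeneous subset of size $n$.
\end{lemma}

Let $\cF$ be a family of coalitions that covers $\cN$. Call a coalition {\em cheap} if it is contained in a member of $\cF$. In the instance {\em generated by} $\cF$, cheap coalitions cost $1$ and any other coalition $G$ costs $|G|$. This cost function is monotone.

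\begin{lemma}\label{lem:cheap}
Consider any mechanism and the instance generated by $\cF$. A structure that no cheap coalition blocks is stable. If $b$ cheap coalitions cover $\cN$, then $C(\cP^\ast)\le b$.
\end{lemma}

\begin{proof}
Singletons are cheap and do not block, so everyone pays at most $1$. By budget balance, a coalition $G$ of cost $|G|$ charges some member at least $1$, so it does not block either. For the second claim, shrink the $b$ coalitions to a partition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
For each instance, fix a social optimum $\cP$. Break every block with $C(G)\ge\sum_{i\in G}C_i$ into singletons, which does not increase the cost. In each block, split the cost in proportion to the standalone costs. Each member $i$ of a non-singleton block then pays less than $C_i$. In every other coalition $G$ with $|G|\ge2$, charge $2C(G)$ to one member, $-C(G)$ to another, and $0$ to the rest.

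The member charged $2C(G)$ pays more than its standalone cost. So such a coalition neither blocks $\cP$ nor belongs to a stable structure. It follows that $\cP$ is stable, and that every stable structure consists of blocks of $\cP$ and singletons. A block whose members were all left as singletons would block, so $\cP$ is the only stable structure.
\end{proof}

\subsection{Anonymous Mechanisms}

\begin{restated}{\ref{thm:anon}}
Every anonymous mechanism has $\SPoA\ge\cH_K$. Equal split attains this bound.
\end{restated}

\begin{proof}
The second claim is Proposition~\ref{prop:eq}. We prove the first.

\smallskip\noindent{\em A symmetric hypergraph.}
Fix $h\ge1$. Form a matrix $A$ with $K$ rows whose columns are:
\begin{itemize}
\item $h$ copies of every rearrangement of $(1,2,\dots,K)$;
\item for each $s\in[K]$, one copy of every distinct rearrangement of $(s,\dots,s,K,\dots,K)$, which consists of $s$ entries $s$ followed by $K-s$ entries $K$.
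\end{itemize}
Every column has the following property:
\begin{equation}\label{eq:adm}
\text{for each $j\in[K]$, any $j$ of its entries include one that is at least $j$.}
\end{equation}
Let $m$ be the number of columns. The rows are distinct strings in $[K]^m$. Permuting the rows leaves the multiset of columns unchanged, so every row permutation can also be produced by a column permutation.

Let $Z$ be the set of all rearrangements of the first row. It contains every row, and the symmetric group $S_m$ acts transitively on it by permuting positions. An {\em edge} is an image of the set of rows of $A$ under this action. By the previous paragraph, every permutation of the $K$ strings in an edge is induced by an element of $S_m$.

The {\em level} of a string is its first letter. Let $Z_s$ be the set of strings of level $s$. The levels within an edge are the entries of a column of $A$, so they satisfy \eqref{eq:adm}.

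Let $\mathcal E_s$ be the family of $s$-subsets of $Z_s$ that lie in an edge. It is nonempty, because the column $(s,\dots,s,K,\dots,K)$ can be moved to the first position. The permutations fixing the first position preserve $\mathcal E_s$ and act transitively on $Z_s$. Hence each string in $Z_s$ lies in the same number $d_s\ge1$ of members of $\mathcal E_s$. Likewise, each string in $Z$ lies in the same number $d\ge1$ of edges.

\smallskip\noindent{\em The instance.}
Let $L=d\,d_1\cdots d_K$ and $\cN=Z\times[L]$, with arbitrary names. Consider the instance generated by all $K$-sets whose first components form an edge.

Take $L/d$ copies of every edge. Each string then occurs $L$ times, and we give its occurrences distinct second components. This partitions $\cN$ into cheap coalitions of size $K$, so $C(\cP^\ast)\le L|Z|/K$. In the same way, $L/d_s$ copies of each member of $\mathcal E_s$ partition $Z_s\times[L]$ into cheap coalitions of size $s$. Together, these partitions form a structure $\hat\cP$ of cost $L\sum_s|Z_s|/s$.

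\smallskip\noindent{\em Stability.}
Let $i$ and $j$ be distinct members of a cheap coalition $G$. Some element of $S_m$ exchanges their strings and fixes the other strings of $G$. Acting by it on first components preserves costs. So does permuting the $L$ participants that have a given string. By composing these maps, we get a cost-preserving permutation of $\cN$ that maps $G$ to itself and $i$ to $j$. Anonymity gives $p_i(G)=p_j(G)$. Thus every member of a cheap coalition $G$ pays $1/|G|$.

In particular, a participant whose string has level $s$ pays $1/s$ in $\hat\cP$. By \eqref{eq:adm}, every cheap coalition $S$ has a member of level at least $|S|$, and this member does not gain in $S$. By Lemma~\ref{lem:cheap}, $\hat\cP$ is stable. Therefore
\[
\SPoA\ge K\sum_{s=1}^K\frac{|Z_s|}{|Z|}\cdot\frac1s .
\]
The fraction $|Z_s|/|Z|$ is the frequency of the letter $s$ in a row of $A$. It tends to $1/K$ as $h\to\infty$, so the right side tends to $\cH_K$.
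\end{proof}

\subsection{Local Mechanisms}

\begin{lemma}\label{lem:rank}
The rank-based mechanism with table $w$ has $\SPoA\le V(w)$.
\end{lemma}

\begin{proof}
Let $\hat\cP$ be stable and let $G\in\cP^\ast$. List the payments in $\hat\cP$ of the members of $G$, in order of their names. Divide them by $C(G)$ and append zeros to get $x\in\mathbb R^K_{\ge0}$.

Suppose that $x$ exceeds $w_k$. The $k$ entries involved are positive, so they correspond to a coalition $S\subseteq G$. The $r$-th member of $S$ would pay $w_{k,r}C(S)\le w_{k,r}C(G)$ in $S$, which is less than it pays in $\hat\cP$. This contradicts stability. So $x$ is $w$-safe, and the members of $G$ pay at most $V(w)C(G)$ in total. Summing over $G\in\cP^\ast$ and using budget balance proves the lemma.
\end{proof}

Now fix a local mechanism. Let $f_v(G)$ be the payment of $v$ in $G$ when all nonempty subsets of $G$ cost $1$. By locality, this is the payment of $v$ in $G$ in every generated instance in which $G$ is cheap. Call $G$ {\em cohesive} if no nonempty $S\subsetneq G$ satisfies $f_v(S)<f_v(G)$ for all $v\in S$. Singletons are cohesive.

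Color each set $U$ of at most $2K$ names by the truth values of all comparisons $f_v(S)<f_v(G)$, where $S,G\subseteq U$ are coalitions and $v\in S\cap G$. Here the elements of $U$ are identified by their ranks, so there are finitely many colors. Lemma~\ref{lem:ramsey} gives an infinite set $\Omega$ of names with the following property.
\begin{quote}
{\bf Order invariance.} For coalitions $S,G\subseteq\Omega$ and $v\in S\cap G$, the truth value of $f_v(S)<f_v(G)$ is unchanged by any strictly increasing map from $S\cup G$ into $\Omega$.
\end{quote}

Fix a finite nonempty set $X\subseteq\Omega$. A {\em home} is a cohesive coalition $D\subseteq X$. A {\em token} is a pair $(v,D)$, where $D$ is a home and $v\in D$. A {\em bundle} is a set of tokens $\{(v,D_v):v\in R\}$, indexed by a coalition $R\subseteq X$, such that:
\begin{itemize}
\item[(B1)] $D_v\cap R=\{v\}$ for every $v\in R$;
\item[(B2)] every nonempty $S\subseteq R$ has a member $v$ with $f_v(D_v)\le f_v(S)$.
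\end{itemize}
Copies of homes will form a stable structure, and copies of bundles will form an inexpensive one. Consider the following linear program, with a variable $a_D$ for each home and a variable $b_B$ for each bundle:
\begin{align*}
(\textsc{P})\qquad z(X)=\max\ &\sum_D a_D\\
\text{subject to }\ &a_D\le\sum_{B\ni(v,D)}b_B\quad\text{for every token }(v,D),\\
&\sum_Bb_B\le1,\qquad a,b\ge0 .
\end{align*}
It is feasible and bounded. A single token $(v,\{v\})$ forms a bundle, so $z(X)\ge1$.

\begin{lemma}\label{lem:realize}
The mechanism has $\SPoA\ge z(X)$.
\end{lemma}

\begin{proof}
Take a rational optimal solution of $(\textsc{P})$, with common denominator $M$. Make $Ma_D$ copies of each home $D$. Each copy consists of new participants, one for each token $(v,D)$, and we call $v$ the {\em base} of that participant. Give the participants distinct names in $\Omega$, so that a smaller base always means a smaller name. The copies of the homes form a structure $\hat\cP$ with $Mz(X)$ coalitions.

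Next, make $Mb_B$ copies of each bundle $B$, each with one slot for every token of $B$. By the first constraint of $(\textsc{P})$, we can put every participant into its own slot, matching its token. This partitions the participants into at most $M$ nonempty groups. Consider the instance generated by these groups and the coalitions of $\hat\cP$. Then $C(\hat\cP)=Mz(X)$ and $C(\cP^\ast)\le M$. By Lemma~\ref{lem:cheap}, it remains to show that no cheap coalition blocks $\hat\cP$.

By order invariance, a copy of a home is cohesive, so none of its subsets blocks. Now let $\tilde S$ be a nonempty subset of a group that came from the bundle $\{(v,D_v):v\in R\}$. The members of $\tilde S$ have distinct bases, which form a set $S\subseteq R$. Choose $v\in S$ as in (B2). Let $i\in\tilde S$ have base $v$, and let $\tilde D\in\hat\cP$ be the copy of $D_v$ that contains $i$. By (B1), the map from participants to bases is injective on $\tilde S\cup\tilde D$, and hence strictly increasing there. Order invariance gives $f_i(\tilde D)\le f_i(\tilde S)$, so $\tilde S$ does not block.
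\end{proof}

\begin{lemma}\label{lem:dual}
For every integer $m\ge1$, if $|X|$ is large enough in terms of $K$ and $m$, then $z(X)\ge\rho_K-K/m$.
\end{lemma}

\begin{proof}
By linear programming duality, there are token prices $\varphi(v,D)\ge0$ with
\begin{equation}\label{eq:dual}
\sum_{v\in D}\varphi(v,D)\ge1\ \text{ for each home }D,
\qquad
\sum_{(v,D)\in B}\varphi(v,D)\le z(X)\ \text{ for each bundle }B.
\end{equation}
Replacing $\varphi$ by $\min\{\varphi,1\}$ preserves \eqref{eq:dual}, so assume $\varphi\le1$.

\smallskip\noindent{\em From prices to a share table.}
Color each home $D$ by the list of integers $\lfloor m\varphi(v,D)\rfloor$, in increasing order of $v\in D$. Give all other subsets of size at most $K$ one extra color. The number of colors is bounded in terms of $K$ and $m$. So if $X$ is large enough, Lemma~\ref{lem:ramsey} gives a homogeneous set $Y\subseteq X$ of size $K^4+1$.

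Suppose that the $k$-subsets of $Y$ are homes, with color $(c_1,\dots,c_k)$. By \eqref{eq:dual}, the numbers $(c_r+1)/m$ sum to at least $1$. Scale them down to a vector $w_k$ with sum $1$. For every other $k$, let $w_k=(1/k,\dots,1/k)$. Write $w(v,D)=w_{|D|,r}$ when $v$ is the $r$-th smallest element of $D$. Then
\begin{equation}\label{eq:price}
\varphi(v,D)\ge w(v,D)-1/m\qquad\text{for every home $D\subseteq Y$ and every $v\in D$.}
\end{equation}
By \eqref{eq:rho}, there is a $w$-safe sequence $x\in[0,1]^K$ with $\sum_tx_t\ge\rho_K$.

\smallskip\noindent{\em From a safe sequence to a bundle.}
For $v\in Y$ and $t\in[K]$, let $D(v,t)$ minimize $f_v(D)$ over all homes $D\subseteq Y$ with $v\in D$ and $w(v,D)\ge x_t$. The singleton $\{v\}$ qualifies, so $D(v,t)$ exists.

Let $F(v)=\bigcup_tD(v,t)\setminus\{v\}$, a set of size at most $K^2$. In a uniformly random $K$-subset of $Y$, the expected number of ordered pairs $(v,v')$ with $v'\in F(v)$ is at most $K(K-1)\cdot K^2/K^4<1$. So some set $R=\{v_1<\dots<v_K\}\subseteq Y$ contains no such pair. Put $D_{v_t}=D(v_t,t)$. Then (B1) holds.

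Suppose that (B2) fails, and let $S=\{v_{t_1}<\dots<v_{t_k}\}$ be a minimal nonempty subset of $R$ with $f_v(S)<f_v(D_v)$ for all $v\in S$. Then $S$ is cohesive, since a proper subset preferred by all its members would contradict minimality. As $x$ is $w$-safe, some $r$ satisfies $x_{t_r}\le w_{k,r}=w(v_{t_r},S)$. So $S$ was a candidate for $D(v_{t_r},t_r)$, and $f_{v_{t_r}}(D_{v_{t_r}})\le f_{v_{t_r}}(S)$. This is a contradiction.

Hence $\{(v,D_v):v\in R\}$ is a bundle. By \eqref{eq:dual} and \eqref{eq:price},
\[
z(X)\ge\sum_{t=1}^K\varphi(v_t,D_{v_t})\ge\sum_{t=1}^K\Big(x_t-\frac1m\Big)\ge\rho_K-\frac Km.\qedhere
\]
\end{proof}

\begin{restated}{\ref{thm:local}}
Every local mechanism has $\SPoA\ge\rho_K$. Some rank-based mechanism attains this bound.
\end{restated}

\begin{proof}
The lower bound follows from Lemmas~\ref{lem:realize} and \ref{lem:dual} by letting $m\to\infty$. For the second claim, apply Lemma~\ref{lem:rank} to a table that minimizes $V$.
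\end{proof}

\subsection{Bounds on $\rho_K$}

\begin{lemma}\label{lem:lower}
Every share table satisfies $V(w)\ge\ln K-2\ln\ln K-3$.
\end{lemma}

\begin{proof}
The bound is negative for $K=2$, so let $K\ge3$. Set $L=\ln K>1$, $\theta=L^2$ and $\gamma=\theta+2L$. Let $x_1,x_2,\dots$ be independent positive random variables with
\[
\Pr[x_i\le t]=e^{-\nu(t)/K},\qquad \nu(t)=\frac{\theta}{e^{\gamma t}-1}\qquad(t>0),
\]
and let $x=(x_1,\dots,x_K)$. We show that $x$ is usually safe and has a large expected sum.

Fix $k$. Scan the infinite sequence from the left, waiting for an entry larger than $w_{k,1}$, then for a later entry larger than $w_{k,2}$, and so on. The waiting times $T_1,\dots,T_k$ are independent. Since taking the earliest suitable entry is never a disadvantage, $x$ exceeds $w_k$ exactly when $\sum_rT_r\le K$.

If $w_{k,r}>0$, then $T_r$ is distributed as $\lceil KE/\nu(w_{k,r})\rceil$, where $E$ is exponential with mean $1$. Hence
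\[
\mathbb E\,e^{-\theta T_r/K}\le\frac1{1+\theta/\nu(w_{k,r})}=e^{-\gamma w_{k,r}}.
\]
The bound $\mathbb E\,e^{-\theta T_r/K}\le e^{-\gamma w_{k,r}}$ also holds when $w_{k,r}=0$. Markov's inequality and $\sum_rw_{k,r}=1$ give
\[
\Pr[x\text{ exceeds }w_k]\le e^{\theta}e^{-\gamma}=K^{-2}.
\]
So $x$ fails to be $w$-safe with probability at most $1/K$. The sum $W=\sum_{i=1}^K\min\{x_i,1\}$ is at most $V(w)$ when $x$ is safe, and is always at most $K$. Therefore $\mathbb EW\le V(w)+1$.

Put $c=\theta/K$, and note that $c\ge e^{-\gamma}$. Using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, we obtain
\begin{align*}
\mathbb EW&=K\int_0^1\big(1-e^{-\nu(t)/K}\big)\,dt
\ \ge\int_0^1\frac{\theta\,dt}{e^{\gamma t}-1+c}
\ \ge\int_0^1\frac{\theta e^{-\gamma t}\,dt}{1-e^{-\gamma t}+c}\\
&=\frac\theta\gamma\ln\frac{1-e^{-\gamma}+c}{c}
\ \ge\ \frac\theta\gamma\ln\frac1c
\ =\ \frac{L}{L+2}\,(L-2\ln L)\ \ge\ L-2\ln L-2 .
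\end{align*}
The two bounds on $\mathbb EW$ prove the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
The table {\sc Rank-Split} of Section~\ref{sec:mech} satisfies $V(w)\le\ln K-2\ln\ln K+21$.
\end{lemma}

\begin{proof}
Let $x$ be $w$-safe, and let $y_1\ge\dots\ge y_K$ be its entries in sorted order. If size $k$ uses equal split, then $y_k\le1/k$.

If $\ell<3$, this gives $V(w)\le\cH_K\le\ln K+1$, which suffices because $\ln K<96$. So assume $\ell\ge3$. Then $\ell\ge(\ln K)/43$. Since $2\ln43<8$, it is enough to prove
\begin{equation}\label{eq:goal}
\sum_{k=1}^Ky_k\le\ln K-2\ln\ell+13 .
\end{equation}
Only even sizes above $J$ are reserved for templates, so
\begin{equation}\label{eq:basic}
y_k\le\frac1k\quad(k\le J),\qquad y_k\le\frac1{k-1}\quad(k>J).
\end{equation}
If $x$ has fewer than $J^6$ positive entries, its sum is at most $1+\cH_{J^6}\le2+30\ell\le\ln K-2\ell+2$, and \eqref{eq:goal} holds. So assume that $x$ has at least $J^6$ positive entries.

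\smallskip\noindent{\em The sequence exceeds no template.}
Suppose that it exceeds one, using at most $J$ positions. At least $J^6-J\ge(J+1)J^4$ positive entries are unused. They lie in at most $J+1$ gaps, so some gap contains at least $J^4$ of them. Then $x$ also exceeds the vector $w_k$ obtained by padding the template in that gap, contrary to safety.

\smallskip\noindent{\em Large top entries force smaller middle entries.}
Let $Q=y_1+\dots+y_{\ell^2}$ and $\Delta=\cH_J-\cH_{\ell^2}$. We have
\[
Q\le\cH_{\ell^2}\le2\ell,\qquad \Delta\ge\ln\frac{J+1}{\ell^2+1}\ge4\ell .
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{j=1}^Jy_j\le\Delta+12 .
\end{equation}
If $Q\le12$, this follows from \eqref{eq:basic}. Otherwise, let $u=\lceil Q/4\rceil-1$. Then $3\le u\le\ell$ and $Q-4\le4u<Q$.

Fix $j$ with $\ell^2<j\le J$. Let $A\subseteq B\subseteq[K]$ be the positions of the $\ell^2$ largest and the $j$ largest entries of $x$, with ties broken consistently. Using at most $\ell-1$ cuts for each of $A$ and $B$, divide $[K]$ into fewer than $2\ell$ intervals, each containing at most $\ell$ positions of $A$ and at most $\lceil j/\ell\rceil\le2j/\ell$ positions of $B$. One of these intervals, $I$, satisfies
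\[
\sum_{t\in A\cap I}x_t\ge\frac Q{2\ell}>\frac{2u}\ell .
\]
For each $t\in A\cap I$ with $x_t>0$, let $m_t=\lceil\ell^2x_t/u\rceil-1\ge0$. Then $um_t/\ell^2<x_t$, and $\sum_tm_t>2\ell-\ell=\ell$. Decrease these nonnegative integers until their sum is $\ell$, discard the zeros, and call the rest $n_1,\dots,n_s$ in order of position.

Let $a$ and $a'$ count the positions of $B$ to the left and to the right of $I$. Then $a+a'\ge j(1-2/\ell)>0$ and $a+s+a'\le j\le J$. So these data define a template. If $y_j>\beta$, then $x$ would exceed this template, using the chosen positions in $I$ and all positions of $B\setminus I$. Hence
\[
y_j\le\beta\le\frac1j\cdot\frac{\ell-u}{\ell-2}\le\frac1j\Big(1-\frac{u-2}\ell\Big).
\]
Summing over $j$ and using $\Delta\ge4\ell$ gives
\[
\sum_{j=\ell^2+1}^Jy_j\le\Delta-4(u-2)\le\Delta-Q+12,
\]
which proves \eqref{eq:claim}.

Finally, \eqref{eq:basic} gives $\sum_{k>J}y_k\le\cH_K-\cH_J+1$. Together with \eqref{eq:claim}, this bounds the whole sum by $\cH_K-\cH_{\ell^2}+13\le\ln(K/\ell^2)+13$, which is \eqref{eq:goal}.
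\end{proof}

\begin{restated}{\ref{thm:rho}}
For every $K\ge2$, we have $\ln K-2\ln\ln K-3\le\rho_K\le\ln K-2\ln\ln K+21$.
\end{restated}

\begin{proof}
Combine Lemmas~\ref{lem:lower} and \ref{lem:upper} with \eqref{eq:rho}.
\end{proof}

\subsection{Local Mechanisms without Cyclic Preferences}

\begin{restated}{\ref{thm:acyc}}
Every local mechanism without cyclic preferences has $\SPoA\ge\cH_K$. Equal split attains this bound.
\end{restated}

\begin{proof}
The second claim is Proposition~\ref{prop:eq}. For the first, fix $m\ge1$ and consider the instance on $[K(m+K)]$ in which every coalition costs $1$. Its payments are the numbers $f_v(G)$. Since there is no cyclic preference, its coalitions can be listed so that $S$ precedes $G$ whenever $f_v(S)<f_v(G)$ for some $v\in S\cap G$.

Run phases $k=K,K-1,\dots,1$. In phase $k$, repeatedly choose the first coalition in the list that has size at most $k$ and consists of unused participants. End the phase once it has used at least $m$ participants. Each phase uses fewer than $m+K$ participants, so they never run out.

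Let $\cN$ be the set of used participants and let $\hat\cP$ consist of the chosen coalitions. Phase $k$ contributes at least $m/k$ coalitions, so $|\hat\cP|\ge m\cH_K$. Partition $\cN$ into at most $m+K$ groups, each with at most one participant from each phase. Consider the instance generated by these groups and the coalitions of $\hat\cP$. By locality, its cheap coalitions still have payments $f_v(G)$.

A nonempty subset $S$ of some $D\in\hat\cP$ was eligible when $D$ was chosen. So $S$ does not precede $D$, and does not block. Now let $S$ be a nonempty subset of a group. Let $v\in S$ have the largest phase number $k$, and let $D\in\hat\cP$ contain $v$. Then $|S|\le k$, and all of $S$ was unused when $D$ was chosen. Again $S$ does not precede $D$, so $f_v(D)\le f_v(S)$ and $S$ does not block.

By Lemma~\ref{lem:cheap}, $\hat\cP$ is stable and $\SPoA\ge m\cH_K/(m+K)$. Letting $m\to\infty$ completes the proof.
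\end{proof}

\end{document}
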